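# THE PRICE OF STOPPING LATE IN ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform stability theorems for greedy pursuit come with a stopping criterion, while Basis Pursuit with Gaussian measurements is stable without one. This paper determines what Orthogonal Matching Pursuit (OMP) loses when it stops too late. Take an $m\times n$ Gaussian matrix with $n\ge 3m$ and $\log n=O(m^{1/4})$. With high probability, OMP run until its residual vanishes amplifies the worst noise vector by $\exp(\Theta(\sqrt{m\log(n/m)}))$.

When $n$ also exceeds a large power of $m$, depending on the fixed parameters below, we follow this loss from its onset. After $\tau m/\log n$ iterations, $\tau\ge2$, the amplification has order $\tau$. After $\alpha m$ iterations it is $n^{\psi(\alpha)\pm\varepsilon}$, where $\psi(\alpha)=\frac{\alpha}{1-\alpha}+\log(1-\alpha)$. If the usual residual criterion underestimates the noise by a factor $n^\theta$, the amplification is $n^{e^\theta-1-\theta\pm\varepsilon}$.

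***Index Terms*—** Compressed Sensing, Orthogonal Matching Pursuit, Basis Pursuit, Stopping Criterion, Gaussian Matrix.

## 1. INTRODUCTION

Compressed sensing seeks a vector $v\in\mathbb R^n$ with at most $k$ nonzero entries from $m<n$ measurements
$$y=\Phi v+e,$$
where $e$ is unknown noise. A decoder is uniformly stable if, for one matrix $\Phi$, its error is at most $C\|e\|_2$ for all such $v$ and all $e$. The usual hypothesis on $\Phi$ is expressed through the following constant.

**Definition 1.** *The restricted isometry constant $\delta_k$ is the least $\delta$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for every $k$-sparse $x$.*

Candès, Romberg and Tao [1] proved uniform stability of Basis Pursuit when this constant is small. For greedy algorithms, Needell and Vershynin [2] and Nguyen and Tran [3] treated Regularized OMP, up to logarithmic factors. Zhang [4] then proved uniform stability of OMP itself after $O(k)$ iterations; see also [5], [6].

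These greedy guarantees depend on stopping in time. Nguyen and Tran give two criteria: the residual falls below a multiple of a known noise bound, or the selected set exceeds twice the sparsity. Both keep the algorithm among submatrices that are nearly isometric. For Gaussian matrices, this covers $O(m/\log(n/m))$ iterations.

Basis Pursuit needs no such protection. For Gaussian matrices with $n\ge Cm$, Wojtaszczyk [7] showed that it is uniformly stable even when it fits the noisy data exactly. It also tolerates an underestimated noise level [8]. For random noise, sparse interpolation is studied in [9], [10], and early stopping of OMP in [11]. Rauhut's negative result [12] concerns exact recovery in $k$ steps. We know of no earlier work that determines the uniform stability of OMP beyond the restricted isometry range.

Is OMP as stable as Basis Pursuit when its stopping criterion is wrong or absent? Two effects compete. The selected submatrix may become ill conditioned, but the residual that it has to fit shrinks geometrically. We show that the two rates cancel to first order and that ill conditioning then wins. The loss is first linear, then polynomial in $n$, and finally exponential in $\sqrt{m\log(n/m)}$. The first two regimes are established only when $n$ exceeds a large power of $m$. Throughout, the noise may depend on $\Phi$, and the algorithm selects one index per iteration.

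Section 2 gives notation and tools, and Section 3 states the algorithm. Section 4 recalls the guarantee for early stopping. Section 5 presents our theorems, and Section 6 proves them. Some routine estimates are left to the appendix.

## 2. NOTATION AND MATRIX TOOLS

Let $\Phi=A/\sqrt m$, where $A$ has independent standard Gaussian entries and columns $a_j$. The following assumptions hold throughout:
$$m\to\infty,\qquad n\ge3m,\qquad \log n=O(m^{1/4}),\qquad 1\le k\le c_0m/L,\quad\text{where } L=\log(n/m).\tag{1}$$
Here $c_0$ is a small absolute constant, and $c,C$ denote positive absolute constants. "With high probability" means with probability tending to one. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on fixed parameters, while $O_\alpha(\cdot)$ depends only on $\alpha$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $s_{\min}$ for the least singular value, and $\dagger$ for the pseudo-inverse. The projection onto the span of the columns indexed by $I$ is $P_I$, and $P_I^\perp$ is its complement.

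**Proposition 1.** *Let $G$ be a $d\times b$ standard Gaussian matrix with $b\le d$.*

*(a) [5, Ch. 9] With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt b+x$ of $\sqrt d$.*

*(b) [13, Prop. A.3] If $b\ge2$, then $\mathbb P(s_{\min}(G)\le x)\le\big(ex\sqrt d/(d-b+1)\big)^{d-b+1}$.*

*(c) [14, Lemma 2.2] The squared length $Z$ of the projection of a uniform unit vector of $\mathbb R^M$ onto $d<M$ coordinates has law $\mathrm{Beta}(\frac d2,\frac{M-d}2)$, and $\mathbb P(Z\le x)\le(eM)^{(M-d)/2}x^{d/2}$.*

For even $d\le M-2$ and $0<x<1$, integrating the Beta density gives
$$(1-x)^{M/2}\binom{M/2-1}{d/2}x^{d/2}\le\mathbb P(Z\le x)\le\binom{M/2-1}{d/2}x^{d/2}.\tag{2}$$
The upper bound also holds for $x\ge1$.

## 3. ALGORITHM

INPUT: the matrix $\Phi$, the vector $y$, and a stopping criterion.

OUTPUT: an index set $I_t$, an estimate $v_t$, and a residual $r_t$.

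PROCEDURE:

1. ***Initialize***: Set $I_0=\emptyset$, $v_0=0$, $r_0=y$.
2. ***Identify***: Choose $j_t$ maximizing $|\langle a_j,r_{t-1}\rangle|$, taking the smallest index in a tie.
3. ***Update***: Set $I_t=I_{t-1}\cup\{j_t\}$. Let $v_t$ be the least squares solution supported on $I_t$, and set $r_t=y-\Phi v_t$.
4. ***Stopping***: Repeat steps 2 and 3 until the criterion holds.

If the residual vanishes, the run terminates and all later iterates equal the last one. Almost surely, every run terminates by time $m$.

For $s\le t$ we have $\Phi(v_t-v_s)=r_s-r_t=P_{I_t}r_s$. Hence
$$\|v_t-v_s\|\le\|\Phi_{I_t}^\dagger\|\,\|r_s\|.\tag{3}$$

## 4. RECOVERY WITH EARLY STOPPING

We use Zhang's theorem in the form given by Foucart and Rauhut.

**Theorem 1** ([4], [5, Section 6.4]). *If $\delta_{13k}\le1/7$, then for all $k$-sparse $v$ and all $e$,*
$$\|r_{12k}\|+\|v_{12k}-v\|\le C\|e\|.$$

Under (1), its hypothesis holds with high probability [5, Ch. 9].

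## 5. RECOVERY WITH LATE STOPPING

### 5.1. With a prescribed number of iterations

For $12k\le t\le m$, define the stability constant
$$K_t=\sup\Big\{\frac{\|v_t-v\|}{\|e\|}:\ y=\Phi v+e,\ v\text{ is $k$-sparse},\ e\ne0\Big\}.$$

**Theorem 2.** *Assume (1).*

*(a) With high probability,*
$$e^{c\sqrt{mL}}\le K_m\le\max_tK_t\le e^{C\sqrt{mL}}.$$

*(b) If $n\ge m^3$, $D/\sqrt{mL}\to\infty$ and $D=o(m)$, then with high probability*
$$\log K_{m-D}=(1+o(1))\,mL/D.$$

By [7], the corresponding constant of Basis Pursuit is bounded when $n\ge Cm$. The failure of OMP also occurs around any given sparse signal, at arbitrarily small noise levels.

**Corollary 1.** *Assume (1), and fix $v$ with at most $cm/\log n$ nonzero entries. With high probability there are arbitrarily small $e\neq0$ with $\|v_m-v\|\ge e^{c\sqrt{mL}}\|e\|$.*

The next theorem gives the exact exponent after a fixed fraction of the iterations. Put
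$$\psi(\alpha)=\frac{\alpha}{1-\alpha}+\log(1-\alpha).$$

**Theorem 3.** *For $\alpha\in(0,1)$ and $\varepsilon>0$ there is $\beta$ with the following property. If (1) holds and $n\ge m^\beta$, then with high probability*
$$K_t\le n^{\psi(\alpha)+\varepsilon}\ \text{ for } t\le\alpha m,\qquad K_t\ge n^{\psi(\alpha)-\varepsilon}\ \text{ for } t\ge\lfloor\alpha m\rfloor .$$

The first term of $\psi$ comes from the worst submatrix with $\alpha m$ columns. The second comes from the slowest possible decay of the residual. One noise vector can realize both extremes. Since $\psi(\alpha)=\alpha^2/2+O(\alpha^3)$, the onset of instability needs a finer statement.

**Theorem 4.** *For $\tau\ge2$ there is $\beta$ with the following property. If (1) holds and $n\ge m^\beta$, then with high probability*
$$K_t\le C\tau\ \text{ for } t\le\tau m/\log n,\qquad K_t\ge\tau\ \text{ for } t\ge\lfloor\tau m/\log n\rfloor .$$

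In particular, when $\log m=o(\log n)$, the constant $K_t$ is bounded in probability if and only if $t=O(m/\log n)$. In this regime, the restricted isometry theory already covers the whole range of uniform stability, up to constants.

### 5.2. With an underestimated noise level

Suppose that OMP halts at the first $t$ with $\|r_t\|\le\|e\|/\lambda$. This is a residual criterion of the type used in [3], with the noise underestimated by a factor $\lambda$ and no bound on $|I_t|$. Let $R_\lambda$ be the resulting supremum of $\|v_t-v\|/\|e\|$ over $k$-sparse $v$ and $e\ne0$.

**Theorem 5.** *Fix $\lambda\ge e^2$, $\theta>0$ and $\varepsilon>0$. There is $\beta$ such that, if (1) holds and $n\ge m^\beta$, then with high probability*
$$\log\lambda\le R_\lambda\le C\log\lambda,\qquad n^{e^\theta-1-\theta-\varepsilon}\le R_{n^\theta}\le n^{e^\theta-1-\theta+\varepsilon}.$$

## 6. PROOFS OF THEOREMS 2 TO 5

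Several ideas below come from earlier work. Comparison with a run that sees only the intended columns is due to Tropp and Gilbert [15]. Geometrically decreasing amplitudes appear in the sparse superposition codes of Joseph and Barron [16]. Our ill conditioned triangular systems are related to Kahan's example [17], and the doubling bound in Section 6.1 parallels Wilkinson's bound for pivoting [18]. The second moment method was applied to sparse Gaussian approximation in [19].

### 6.1. Upper bounds

The following estimates are proved in the appendix.

**Lemma 1.** *With high probability:*

*(a) $\|a_j\|\le2\sqrt m$ for all $j$, and $\|\Phi^*r\|_\infty\ge\|r\|/(3\sqrt m)$ for all $r$.*

*(b) $\|\Phi_I^\dagger\|\le\exp\big(\frac{tL+3m}{m-t}\big)$ whenever $|I|\le t$ and $2\le t<m$.*

*(c) Fix $\alpha<1$ and $0<\varepsilon\le1/10$, and suppose $n\ge m^{4/\varepsilon}$. Then for every $y$ and all $s\le t\le\alpha m$,*
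$$\|r_t\|\le2\|r_s\|\Big(\frac{m-t}{m-s}\Big)^{(1-2\varepsilon)\log n}.$$

*Theorem 2.* Theorem 1, inequality (3) and Lemma 1(b) give
$$K_t\le C\exp\Big(\frac{mL+3m}{m-t}\Big).$$
This proves the upper bound in (b). It also proves the one in (a) for $t\le s:=m-\lceil\sqrt{mL}\rceil$.

Now let $t>s$ be no later than termination, and put $x=v_t-v_s$. For $s<i\le t$,
$$\sum_{l=i}^t x(j_l)\,(\Phi^*r_{i-1})(j_l)=\langle r_{i-1},r_s-r_t\rangle=\|r_{i-1}\|^2-\|r_t\|^2 .$$
The choice of $j_i$ and Lemma 1(a) imply
$$|x(j_i)|\le3\sqrt m\,\|r_s\|+\sum_{l>i}|x(j_l)|.$$
So the part $x'$ of $x$ outside $I_s$ satisfies $\|x'\|_1\le2^{m-s}\cdot3\sqrt m\,\|r_s\|$. The remaining part has norm at most $\|\Phi_{I_s}^\dagger\|(\|r_s\|+2\|x'\|_1)$. Both are at most $e^{C\sqrt{mL}}\|e\|$.

*Theorem 3.* Apply (3) to each step $i$ with $12k<i\le\alpha m$. Since $k\log n=O(m)$, Theorem 1 and Lemma 1 give
$$\|v_i-v_{i-1}\|\le O(1)\,n^{\psi(i/m)+O_\alpha(\varepsilon)}\|e\|.$$
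The function $\psi$ is increasing, and there are at most $m\le n^\varepsilon$ steps. Sum over the steps and decrease $\varepsilon$.

*Theorem 4.* Divide the iterations after $12k$ into at most $\lceil\tau\rceil$ windows of length $\lceil m/\log n\rceil$. In window $l$, Lemma 1(b) bounds the pseudo-inverse by $Ce^l$. By Lemma 1(c), the residual at the start of that window is at most $Ce^{-(1-2\varepsilon)l}\|e\|$. Taking $\varepsilon\le1/\tau$, each window contributes at most $C\|e\|$ in (3).

*Theorem 5.* If the algorithm halts before $12k$, then $\|\Phi(v_t-v)\|\le2\|e\|$, and $\delta_{13k}\le1/7$ bounds the error by $C\|e\|$. Otherwise use Lemma 1(c). For fixed $\lambda$, the algorithm halts by time $C\log\lambda\cdot m/\log n$. For the factor $n^\theta$, it halts by time $\alpha m$ for any fixed $\alpha\in(1-e^{-\theta},1)$, provided $\beta$ is large. Apply the two preceding bounds, noting that $\psi(1-e^{-\theta})=e^\theta-1-\theta$. □

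### 6.2. Steering the algorithm

All lower bounds in Theorems 2 to 5 use $v=0$ and $e=y$. We first show how to make OMP select prescribed columns while its residual decays slowly.

Let $B_1,\dots,B_J$ be disjoint blocks of columns whose union is linearly independent. Let $\bar A_\ell$, with columns $\bar a_j$, be block $\ell$ projected orthogonally to all earlier blocks. Given weights $\omega_\ell>0$, set
$$w_\ell=\omega_\ell\bar A_\ell\mathbf 1,\qquad y=\sum_\ell w_\ell .$$
The vectors $w_\ell$ are mutually orthogonal. Call $\omega_\ell\, s_{\min}(\bar A_\ell)^2$ the *level* of block $\ell$.

Run OMP on $w_\ell$ using only $\bar A_\ell$. For each nonzero residual $\tilde r$ of this run, including $w_\ell$ itself, call $\tilde r+\sum_{i>\ell}w_i$ a *reference residual of stage $\ell$*. There are at most $m$ reference residuals in all.

**Lemma 2.** *Suppose that, for every $\ell$, every reference residual $r$ of stage $\ell$ and every $j\notin B_1\cup\dots\cup B_\ell$, the number $|\langle a_j,r\rangle|$ is below the level of block $\ell$. Then OMP on $y$ selects exactly $B_1,\dots,B_J$, block by block, and terminates.*

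*Proof.* Suppose $u\ge1$ columns of $B_\ell$ remain in the restricted run. The coefficients of $\tilde r$ on them equal $\omega_\ell$, and $\tilde r$ is orthogonal to the other columns of $\bar A_\ell$. Therefore
$$u\,\omega_\ell^2s_{\min}(\bar A_\ell)^2\le\|\tilde r\|^2\le u\,\omega_\ell\max_{j\in B_\ell}|\langle\bar a_j,\tilde r\rangle| .$$
So the maximum is at least the level. For $j\in B_\ell$ we have $\langle a_j,r\rangle=\langle\bar a_j,\tilde r\rangle$, and earlier columns are orthogonal to $r$. By induction, the full run makes the same choices as the restricted runs. □

Fix $0<\varepsilon\le1/10$ and a sufficiently large constant $C_1$, depending on $\varepsilon$. Define
$$\Lambda=(1+3\varepsilon)\log n+C_1\log m,\qquad d_\ell=m-\sum_{i<\ell}|B_i|,\qquad \mu_\ell=e^{-\varepsilon\ell},\qquad\omega_\ell=\mu_\ell/d_\ell .$$
We use deterministic block sizes with $d_\ell\ge m^{1/3}$ and $1\le|B_\ell|\le\varepsilon d_\ell/\Lambda$.

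We allow a shift $u_\ell$ that is determined by the earlier blocks and lies in their span. Given those blocks, the vectors $a_j+u_\ell$, $j\in B_\ell$, are assumed independent and standard Gaussian, with one exception. If $u_\ell\ne0$, their components along $u_\ell$ are replaced by independent variables in $[-1,1]$.

**Lemma 3.** *With high probability, the following hold for all $\ell$ and all reference residuals $r$ of stage $\ell$.*

*(a) The singular values of $\bar A_\ell$ are $(1+o(1))\sqrt{d_\ell}$, the level is $(1+o(1))\mu_\ell$, and*
$$\|r\|^2\le\frac{(1+2\varepsilon)\mu_\ell^2}{2\Lambda}.$$

*(b) If $j\in B_i$ and $i>\ell$, then $|\langle a_j+u_i,r\rangle-\mu_i|\le\varepsilon\mu_\ell/4$.*

*(c) Every other column whose conditional density, given the blocks, is at most four times the standard Gaussian density satisfies*
$$|\langle a_j,r\rangle|^2\le\frac{1+2\varepsilon}{1+3\varepsilon}\,\mu_\ell^2.$$

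*Proof.* Given the earlier blocks, $\bar A_\ell$ is standard Gaussian in dimension $d_\ell$, and $|B_\ell|=o(d_\ell)$. Proposition 1(a) gives the singular values. Hence $\|w_i\|^2\le(1+o(1))\varepsilon\mu_i^2/\Lambda$. Summing over $i\ge\ell$ proves (a), because $2\varepsilon/(1-e^{-2\varepsilon})<1+2\varepsilon$.

For (b), remove from $r$ the terms $w_l$ with $l>i$ and the term $\omega_i\bar a_j$. Call the result $r'$. Then
$$\langle a_j+u_i,r\rangle=\omega_i\|\bar a_j\|^2+\langle a_j+u_i,r'\rangle .$$
The first term is $(1+o(1))\mu_i$. The vector $r'$ depends only on blocks before $i$ and the other columns of $B_i$, and $\|r'\|\le(1+o(1))\|r\|$. By a union bound over at most $m^2$ pairs, the second term has absolute value at most
$$(1+\sqrt{6\log m})\|r'\|\le3\mu_\ell/\sqrt{C_1}.$$

For (c), a union bound gives $|\langle a_j,r\rangle|^2\le2\log(nm^2)\|r\|^2$. Now apply (a). □

### 6.3. Lower bound in Theorem 4

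Take $\varepsilon$ small in terms of $\tau$, and then $\beta$ large. Use $J=\lfloor\tau/\varepsilon\rfloor$ blocks of size $b=\lfloor(1-\varepsilon)\varepsilon m/\Lambda\rfloor$. Their union $I$ has at most $\tau m/\log n$ elements, so $d_\ell=(1-o(1))m$. Put
$$\nu=\sqrt{m/b},\qquad \gamma=\varepsilon(1-10\varepsilon),\qquad\rho=e^{-\gamma},$$
$$f_l=\frac{\bar A_l\mathbf 1}{\sqrt{mb}},\qquad u_i=\nu\,\frac{1-\rho^2}{\rho}\sum_{l<i}\rho^{\,i-1-l}f_l .$$

*Choice of columns.* Give each position in each block its own pool of $\lfloor n/m\rfloor$ columns, extended for the moment to an infinite Gaussian sequence. For block 1, take the first column of each pool. For block $i>1$, take the first column whose component along $u_i$ is within $1$ of $-\|u_i\|$. This produces the law assumed in Lemma 3. A rejected column is conditioned on an event of probability at least $1/4$, so part (c) applies to it.

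The $f_l$ are orthogonal with norms $1+o(1)$. Since $\Lambda\le(1+4\varepsilon)\log n$,
$$\|u_i\|^2\le(1+o(1))\nu^2(e^{2\gamma}-1)\le2(1-\varepsilon)\log n .$$
A column is therefore accepted with probability at least $cn^{-1+\varepsilon}$. With high probability, all selected columns lie in the original finite pools.

*The run.* We have $w_l=(1+o(1))\mu_lf_l/\nu$. Let $r$ be a reference residual of stage $\ell$. Then $\langle f_l,r\rangle$ vanishes for $l<\ell$, and otherwise lies between $0$ and $(1+o(1))\mu_l/\nu$. For $i=\ell+h$ this gives
$$0\le\langle u_i,r\rangle\le(1+o(1))(e^{2\gamma}-1)\,he^{-\gamma h}\mu_\ell\le0.8\,\mu_\ell ,$$
because $he^{-\gamma h}\le1/(e\gamma)$ and $2/e<0.8$. By Lemma 3(b), the correlations of $r$ with later blocks lie between $-(0.8+\varepsilon/4)\mu_\ell$ and $(e^{-\varepsilon}+\varepsilon/4)\mu_\ell$. Lemma 2 shows that OMP selects exactly $I$ and terminates.

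*The output.* Put $z=\sum_l\rho^{-l}f_l$. For $j\in B_i$, the argument of Lemma 3(b) gives
$$\langle a_j+u_i,z\rangle=(1+o(1))\nu\rho^{-i}+O(\sqrt{\log m}).$$
Summing a geometric series gives $\langle u_i,z\rangle=\nu(\rho^{-i}-\rho^{i-2}+o(1))$. As $\nu^2\ge\beta\log m$,
$$\langle a_j,z\rangle=\nu\big(\rho^{i-2}+O(\beta^{-1/2})+o(1)\big),$$
with an implied constant depending only on $\tau$ and $\varepsilon$. Up to factors that can be made arbitrarily close to one, we obtain
$$\|\Phi_I^*z\|^2\le\frac1{2\varepsilon},\qquad\|y\|^2\le\frac1{2\varepsilon\nu^2},\qquad\|z\|^2\le\frac{e^{2\tau}}{2\varepsilon},\qquad\langle z,y\rangle\ge\frac{\tau}{\varepsilon\nu}.$$
Every iterate satisfies $\langle\Phi_I^*z,v_t\rangle=\langle z,y-r_t\rangle$. So whenever $\|r_t\|\le e^{-\tau}\|y\|$, the ratio $\|v_t\|/\|y\|$ is at least $2\tau-1$, up to an arbitrarily small error. This exceeds $\tau$.

Taking the final iterate proves Theorem 4. Taking $\tau=\log\lambda$ proves the first lower bound of Theorem 5. □

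### 6.4. Lower bounds in Theorems 2 and 3

We now place a short ill conditioned chain of columns at the end of the run. The chain is an ordinary Gaussian family. It becomes ill conditioned only after a suitable set of earlier columns has been projected out.

**Lemma 4.** *Fix $0<\varepsilon\le1/10$ and $\alpha_0>0$, and take $C_1$ large in terms of both. There are $\gamma=\gamma(\varepsilon)\in(0,1/10]$ and an absolute constant $c_1>0$ with the following property.*

*Let $d\ge m^{1/3}$ be even, with $p=m-d\ge\alpha_0m$. Let $1\le q\le d/2$ with $q=o(m)$, and put $N=\lfloor n/m\rfloor-1$. Suppose that*
$$d(\gamma q+\log m)\le(1-6\varepsilon)\,p\log N,\tag{4}$$
*and that one of the following holds:*

*(A) $\varepsilon=1/10$ and $d^2\le c_1m\log m$;*

*(B) $N\ge m^{1+3d/(\varepsilon p)}$.*

*Then with high probability there is $y$, with $\|y\|\le1$, on which OMP terminates after $p+q$ steps and*
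$$\log\|v_{p+q}\|\ge(1-2\varepsilon)\gamma q-\Delta,\qquad\log\|r_{p+q-1}\|\ge-\varepsilon\gamma q-\Delta,\tag{5}$$
*where $\Delta=(1+o(1))\Lambda\log(m/d)+2\log m$.*

*Proof.* Put $\rho=e^{-\gamma}$, $\zeta=\sqrt{1-\rho^2}$ and $\sigma=\rho^q/m$. From independent standard Gaussian vectors $g_1,\xi_1,\dots,\xi_q\in\mathbb R^m$, define
$$h_i=\zeta g_i+\rho\xi_i,\qquad g_{i+1}=\rho g_i-\zeta\xi_i,\qquad\text{so that}\qquad g_i=\zeta h_i+\rho g_{i+1}.\tag{6}$$
These are orthogonal transformations, so $h_1,\dots,h_q$ are independent standard Gaussian vectors. Call them a *chain* with *seed* $g_1$.

Generate $Mq$ columns of $A$ as $M=\lfloor m/q\rfloor$ independent chains. Arrange another $pN$ columns in $p$ groups of size $N$. A *candidate* consists of one chain and a set $I$ containing one column from each group. Its event is
$$E=\{\|P_I^\perp g_1\|\le\sigma\|g_1\|\}.$$
All these events have the same probability $\pi$. By (2) and (4),
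$$\pi\ge\tfrac12\binom{m/2-1}{d/2}\sigma^d\ge\tfrac12N^{-(1-6\varepsilon)p}.\tag{7}$$

In Steps 1 to 3 we fix a candidate and condition on $E$. By rotation invariance, $A_I$ and $g_1$ each keep their Gaussian marginal laws. Given $A_I$, the direction of $P_Ig_1$ is uniform in its span. The $\xi_i$ and all columns outside the candidate remain independent Gaussians. The estimates in these steps hold with conditional probability $1-o(1)$. In particular, $g_1$ and all columns have norm at most $2\sqrt m$.

*Step 1: the projected chain.* Let $Q_i$ project orthogonally to $A_I,h_1,\dots,h_{i-1}$, and put $\bar h_i=Q_ih_i$. By (6),
$$\|Q_ig_i\|=\rho^{-(i-1)}\|Q_ig_1\|\le1 .$$
The vector $\xi_i$ is independent of $Q_i$, whose rank is at least $d/2$. Hence $\sqrt d/2\le\|\bar h_i\|\le2\sqrt m$.

For $j>i$, the difference $h_j-\zeta\rho^{j-i-1}g_{i+1}$ is a centered Gaussian vector with coordinate variance at most one, independent of $\bar h_i$. Also $g_{i+1}=(g_i-\zeta h_i)/\rho$. Thus, uniformly in $i<j$,
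$$T_{ij}:=\frac{\langle h_j,\bar h_i\rangle}{\|\bar h_i\|^2}=-\zeta^2\rho^{j-i-2}+o(1).\tag{8}$$

*Step 2: the run.* Split $I$ into blocks of sizes $\lfloor\varepsilon d_\ell/\Lambda\rfloor$, shortening the last one. Use zero shifts and the weights of Lemma 3. The number $J$ of blocks satisfies
$$\varepsilon J\le(1+o(1))\Lambda\log(m/d)+1.\tag{9}$$
Append the singleton blocks $h_1,\dots,h_q$, with
$$w_i'=\mu_i'\,\bar h_i/\|\bar h_i\|^2,\qquad\mu_i'=\mu_J\rho^{\varepsilon i}/m .$$
The level of $h_i$ is $\mu_i'$. Set $y=\sum w_\ell+\sum w_i'$, so that $\|y\|\le1$. We verify the hypothesis of Lemma 2.

In the first $J$ stages, the appended terms change every correlation by $o(\mu_J)$, so we may ignore them. Lemma 3 handles all columns except those of the chain. For these, $h_i$ is $\zeta\rho^{i-1}g_1$ plus an independent Gaussian of variance at most one. Since $P_Ig_1$ has a uniform direction,
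$$|\langle h_i,r\rangle|\le C\sqrt{(m/p)\log m}\,\|r\|\le\mu_\ell/2$$
at stage $\ell$, when $C_1$ is large.

At the stage of $h_i$, the reference residual is $r=\sum_{l\ge i}w_l'$, of norm $O(\mu_i'/\sqrt d)$. Columns outside the candidate have correlation $O(\sqrt{\log n/d})\,\mu_i'=o(\mu_i')$. For $j>i$, put $X=\rho^{j-i}$. The $\mu_l'$ decrease geometrically, so (8) gives
$$\frac{\langle h_j,r\rangle}{\mu_i'}=\frac{\mu_j'+\sum_{l=i}^{j-1}\mu_l'T_{lj}}{\mu_i'}=X^\varepsilon-\kappa(X^\varepsilon-X)+o(1),\qquad\kappa=\frac{1-\rho^2}{\rho(\rho^\varepsilon-\rho)} .$$
The main term is at most $\rho^\varepsilon<1$.

To bound it below, note that $\kappa\to2/(1-\varepsilon)$ as $\gamma\to0$. Concavity gives $X^\varepsilon\le e^{-\varepsilon}(1-\varepsilon+e\varepsilon X)$. So at this limiting value of $\kappa$, the negative of the main term satisfies
$$\frac{(1+\varepsilon)X^\varepsilon-2X}{1-\varepsilon}\le(1+\varepsilon)e^{-\varepsilon}<1\qquad(0\le X\le1).$$
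Fix $\gamma$ small enough to keep a uniform gap from $1$. Lemma 2 now shows that OMP selects $I,h_1,\dots,h_q$ and terminates.

*Step 3: the output.* Write $y=A_Ix_I+\sum_jx_jh_j$. Taking the inner product with $\bar h_i$ yields
$$x_i=\mu_i'/\|\bar h_i\|^2-\sum_{j>i}T_{ij}x_j .$$
Let $U_i=\sum_{j\ge i}\rho^{j-i}x_j$. Then $U_q=x_q\ge\mu_q'/(4m)$. We claim that, for $i<q$,
$$x_i>0,\qquad U_i\ge\rho^{-(1-\varepsilon)}U_{i+1}.$$
If the claim holds for all larger indices, then $\sum_{j>i}|x_j|\le\sum_{j>i}U_j=O(U_{i+1})$. So (8) gives
$$x_i\ge(\zeta^2/\rho-o(1))U_{i+1},\qquad U_i=x_i+\rho U_{i+1}\ge(\rho^{-1}-o(1))U_{i+1}.$$
This proves the claim by downward induction. It follows that
$$\|v_{p+q}\|\ge\sqrt m\,\zeta U_1\ge c\,\zeta\mu_J\,\rho^{-(1-2\varepsilon)q}m^{-3/2}.$$
The last nonzero residual is $w_q'$, whose norm is at least $\mu_J\rho^{\varepsilon q}/(2m^{3/2})$. Together with (9), these bounds give (5).

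*Step 4: candidates sharing a chain.* Let $\Sigma$ be the conditional expectation, given $A_I$ and $g_1$, of the number of candidates with the same chain whose events occur, divided by $N^p\pi$. We show that, conditionally on $E$,
$$\Sigma\le\sqrt M\quad\text{with probability }1-o(1).\tag{10}$$

Choose $I'$ uniformly, and put $S=I\cap I'$ and $s=|S|$. Each element of $I$ belongs to $S$ independently with probability $1/N$. With $H$ denoting binary entropy in natural units,
$$\mathbb P(s>(1-\varepsilon)p)\le e^{H(\varepsilon)p}N^{-(1-\varepsilon)p}\le N^{-(1-6\varepsilon)p}.$$
In case (A) this uses $H(1/10)<\frac12\log2$, and in case (B) it uses $N\to\infty$. By (7), these overlaps contribute at most $2$ to $\Sigma$.

For $s\le(1-\varepsilon)p$, the columns of $I'\setminus S$ are independent of the conditioning. Apply (2) in dimension $m-s$. The conditional probability of the event for $I'$, divided by $\pi$, is at most $2Y_S$, where
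$$Y_S=\Big(\frac{1-s/m}{Z_S}\Big)^{d/2},\qquad Z_S=\frac{\|P_S^\perp P_Ig_1\|^2}{\|P_Ig_1\|^2}\le\frac{\|P_S^\perp g_1\|^2}{\|g_1\|^2}.$$
Given $E$, the variable $Z_S$ has law $\mathrm{Beta}(\frac{p-s}2,\frac s2)$, with $Z_\emptyset=1$.

In case (A),
$$\mathbb E\,Z_S^{-d/2}=\prod_{i=1}^{d/2}\frac{p-2i}{p-s-2i}\le\Big(1-\frac s{m-2d}\Big)^{-d/2}.$$
Hence $\mathbb EY_S\le e^{Cd^2/m}\le m^{1/10}$ if $c_1$ is small. Since $M\ge m^{2/5}$, Markov's inequality gives (10).

In case (B), Proposition 1(c) shows that $Z_S^{(p-s)/2}\ge m^{-3s}$ for all these $S$, except with probability at most $\sum_{s\ge1}m^s(em)^{s/2}m^{-3s}=o(1)$. Their contribution to $\Sigma$ is then at most
$$2\sum_s\binom psN^{-s}m^{3sd/(\varepsilon p)}\le2(1+1/m)^p\le2e .$$
Since $M\to\infty$, (10) holds again.

*Step 5: existence.* Remove the conditioning. Let $W$ count the candidates for which $E$, the bound $\Sigma\le\sqrt M$ and the conclusions of Steps 1 to 3 all hold. Then
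$$\mathbb EW=(1-o(1))MN^p\pi.$$
Given $A_I$ and $g_1$, the event of any candidate with a different chain has probability exactly $\pi$. Therefore
$$\mathbb EW^2\le MN^p\pi\cdot N^p\pi\,(M-1+\sqrt M).$$
We conclude that $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\to1$. □

*Theorem 2(a).* Take $\varepsilon=1/10$, an even $d\sim c_2\sqrt{mL}$ with $c_2$ small, and $q=d/2$. Since $\log N\ge L/2$, condition (4) holds. Case (A) applies if $n\le m^3$, and case (B) applies otherwise. Finally, $\Delta=O(\log n\log m)=o(\sqrt m)$, so (5) gives $\log K_m\ge c\sqrt{mL}$.

*Theorem 2(b).* Take $q=\lfloor(1-7\varepsilon)mL/(\gamma D)\rfloor$, which is $o(D)$. Let $d$ be the least even integer at least $D+q$. Conditions (4) and (B) hold, and the run terminates by time $m-D$. Moreover, $\Delta=O(L\log(m/D))=o(mL/D)$. Apply (5) and let $\varepsilon\to0$.

*Theorem 3.* Take
$$q=\Big\lfloor\frac{1-7\varepsilon}{\gamma}\cdot\frac{\alpha}{1-\alpha}\log n\Big\rfloor ,$$
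and let $d$ be the least even integer at least $m-\lfloor\alpha m\rfloor+q$. For large $\beta$, conditions (4) and (B) hold. The run terminates by time $\lfloor\alpha m\rfloor$, and (5) becomes
$$\|v_{p+q}\|\ge n^{\psi(\alpha)-O_\alpha(\varepsilon)},\qquad\|r_{p+q-1}\|\ge n^{\log(1-\alpha)-O_\alpha(\varepsilon)} .$$
Decreasing $\varepsilon$ proves the theorem.

*Theorem 5.* In the last construction, choose $\alpha$ just below $1-e^{-\theta}$, and then choose $\varepsilon$ small. Every nonzero residual exceeds $n^{-\theta}\|y\|$, so the criterion cannot halt the run before it terminates. This gives the remaining lower bound. □

### 6.5. Corollary 1

Let $T$ be the support of $v$. By [15], with high probability OMP on $\Phi v$ selects $T$ in its first $|T|$ steps, and each selection strictly beats all columns outside $T$.

Up to normalization, $P_T^\perp\Phi_{T^c}$ is an $(m-|T|)\times(n-|T|)$ Gaussian matrix. Let $e$ be a small multiple of the vector constructed for it in Theorem 2(a). This vector is orthogonal to $\Phi_T$, so the first $|T|$ selections are unchanged when it is small enough. Afterwards, the selections and the coefficients outside $T$ are those of the projected problem. □

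## 7. APPENDIX

We prove Lemma 1.

PART (a): Proposition 1(a) bounds the column norms. Since $n\ge3m$, it also gives $\|A^*r\|\ge\sqrt n\,\|r\|/3$ for all $r$. Now use $\|A^*r\|_\infty\ge\|A^*r\|/\sqrt n$.

PART (b): It suffices to consider $|I|=t$. There are at most $(en/t)^t\le e^{tL+m}$ such sets. By Proposition 1(b), each satisfies
$$s_{\min}(\Phi_I)\ge\frac{m-t}{em}\exp\Big(-\frac{tL+2m}{m-t}\Big)$$
except with probability at most $e^{-tL-2m}$. Take a union bound over $I$ and $t$, and use $ex\le e^x$ with $x=m/(m-t)$.

PART (c): Put $x=\sqrt{2(1-\varepsilon)\log n}$. For a fixed unit vector $u$,
$$\mathbb P(\|A^*u\|_\infty<x+1)\le\exp(-n^{\varepsilon/2})\le e^{-m^2}.$$
The sphere has a $1/(2\sqrt m)$-net with at most $(5\sqrt m)^m$ points. With the column bound in (a), this gives $\|A^*r\|_\infty\ge x\|r\|$ for all $r$. Every step of every run therefore satisfies
$$\|r_i\|^2\le\|r_{i-1}\|^2\exp\big(-x^2/\|P_{I_{i-1}}^\perp a_{j_i}\|^2\big).$$

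For a fixed sequence of distinct indices, the denominators are independent $\chi^2_{m-i+1}$ variables. For $i\le\alpha m$, each exceeds $(1+\varepsilon)(m-i)$ with probability at most $e^{-c'm}$, where $c'=c'(\alpha,\varepsilon)>0$. The probability that some sequence has $h$ such exceptions is at most $(2n)^me^{-c'mh}$. So with high probability every sequence has $O(\log n)$ exceptions.

Omitting these steps changes the sum below by $O(\log^2n/m)=o(1)$. Thus
$$\log\frac{\|r_t\|}{\|r_s\|}\le-(1-2\varepsilon)\log n\sum_{i=s+1}^t\frac1{m-i}+o(1).$$
The sum is at least $\log\frac{m-s}{m-t}$, which proves (c). □
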